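# Steering Bayesian Learners to Equilibrium by the Choice of Who Meets Whom

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Continuum pools of agents repeatedly play a finite game. Each agent believes that she faces a stationary distribution, updates a Dirichlet prior on the strategies of her own partners, and plays a best reply subject to a small error in belief. Under uniform random matching this process can cycle for ever. We leave the agents unchanged and vary only who meets whom. For almost every N player game, any Nash equilibrium of it, and sufficiently small errors, some matching schedule makes play and beliefs converge to an ε-perfect belief equilibrium near the chosen one. The matching becomes uniform in the limit. For almost every two player game, the limits attainable when individual experience converges approach exactly the set of correlated equilibria as the errors shrink. The schedule uses no payments or messages, but it may depend on the game, the errors and the distribution of priors. That distribution is assumed to have full support, and at equilibria of matching pennies type the errors are assumed to be additive.

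## 1. Introduction.

What a person comes to believe about others depends on which others she meets. Models of learning in games usually settle this at the outset, by drawing partners uniformly at random, and then ask which rules of behaviour lead to equilibrium. Here we fix a familiar rule of behaviour and ask what can be achieved by the matching.

Canning (1988) studies large pools of Bayesian agents who assume a stationary environment, see only their own opponents, and make small errors in their probability assignments. He claims that in every finite game the process converges to an ε-perfect belief equilibrium, selected by the distribution of initial beliefs. His proof treats the law of motion of the beliefs of a matched pair as linear. It is not, because uniform rematching replaces their joint distribution by the product of its marginals. The conclusion also fails. The population follows a slightly perturbed fictitious play, the cycle found by Shapley (1964) is an attractor (Gaunersdorfer and Hofbauer (1995)), and attractors survive small perturbations (Benaïm, Hofbauer and Sorin (2012)).

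Convergence of such learning is known in special classes, among them zero sum, potential and supermodular games (Hofbauer and Sandholm (2002)). Mixed equilibria are often unstable (Jordan (1993), Hofbauer and Hopkins (2005)), and Fudenberg and Takahashi (2011) find that private observation largely preserves the usual stability conditions. General positive results, such as those of Foster and Young (2003) and Noguchi (2015), use specially designed learners. Zhang et al. (2023) steer arbitrary no-regret learners to a chosen equilibrium, but they use payments and, for mixed equilibria, advice. Mailath, Samuelson and Shaked (1997) show that the static equilibria of a population with non-uniform matching are the correlated equilibria of the game, and Ianni (1998) obtains convergence to correlated equilibrium in potential games.

Our main result (Theorem 11) is that in almost every game the convergence Canning sought can be obtained for his own agents by changing the matching alone. Moreover, the limit can be placed near any Nash equilibrium we please, however unstable it is under uniform matching. Our second result (Theorem 14) identifies the limits of learning in almost every two player game. When the errors are small and each agent's experience converges, they are approximately the correlated equilibria, all of them and no others. Once the matching can be chosen, the distribution of initial beliefs no longer selects among them.

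The difficulty is that a matchmaker cannot manufacture observations. Whatever one agent sees is played by another, who sees her in return. We need a group which can teach outsiders without being changed by them. With two players, a group with fixed beliefs and strict incentives would form a strict correlated equilibrium, and there may be none. We therefore keep the beliefs of a few members circling across the boundaries between best replies, which allows the others to be held strictly inside their best reply regions. This works at any regular equilibrium that is not locally zero sum. In almost every game the only equilibria left over resemble matching pennies, and these are stable without help. The zero sum condition is a local form of that of Moulin and Vial (1978). The idea of leading a single learner along a path through her best reply regions appears in Deng, Schneider and Sivan (2019).

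The results need four restrictions. Firstly, the pools are continua. Secondly, the distribution of priors has full support; some such condition is necessary, since no matching can move a population that starts close to a strict equilibrium. Thirdly, the errors are small, and at equilibria of matching pennies type they are additive. Finally, the designer of the schedule knows the game, the error law and the distribution of priors. She need not see any individual's prior or current strategy.

## 2. The Model.

There are $N\ge2$ pools of agents, each of mass one. Pool $i$ has a finite strategy set $S_i$ with at least two elements, mixed strategies $M_i=\Delta(S_i)$, and a payoff function $U_i$, extended multilinearly. Put $M=\prod_iM_i$ and $M_{-i}=\prod_{j\ne i}M_j$. The norm $|\cdot|$ is the largest absolute coordinate, and $1_a$ is the unit vector at $a$. "Almost every game" means all payoffs outside a Lebesgue null set, for fixed strategy sets.

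**(i) Beliefs.**

At each date $t=0,1,\dots$ every agent plays with one partner from each other pool and observes their strategies. An agent in pool $i$ has independent Dirichlet priors about the other pools, with parameters $\alpha_j\in(0,\infty)^{S_j}$ whose coordinates sum to $H_j$. Let $e_t\in M_{-i}$ list the frequencies she has observed before date $t$. Her probability assignment $b_t\in M_{-i}$ is

$$b_{t,j}=\frac{\alpha_j+t\,e_{t,j}}{H_j+t}.$$

The *initial distribution* is the distribution of these parameters in each pool. It has *full support* if every nonempty open set of parameters has positive mass.

**(ii) Strategy Choices.**

An agent with assignment $b$ draws a mistaken assignment $b'\in M_{-i}$ and plays a best reply to it, breaking ties by a fixed measurable rule. An *error law of size* $\varepsilon$ gives a distribution for $b'$ which has a density, is concentrated on $|b'-b|<\varepsilon$, and is continuous in $b$ in total variation. Draws are independent across dates. This class contains Canning's error laws. We call the errors *additive* if

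$$b'=(1-\varepsilon)b+\varepsilon\xi,$$

where $\xi$ has a density on $M_{-i}$ that does not depend on $b$.

Let $\tau_i(b)\in M_i$ be the resulting distribution of her strategy, and put $\tau(x)=(\tau_i(x_{-i}))_i$. The map $\tau$ is continuous. Every strategy in the support of $\tau_i(b)$ is a best reply on a set of positive measure within $\varepsilon$ of $b$. It therefore loses at most $C\varepsilon$ against $b$, where $C$ depends only on the game.

Following Canning, $z\in M$ is an *ε-perfect belief equilibrium* if each strategy used by $z_i$ is a best reply on a set of positive measure within $\varepsilon$ of $z_{-i}$. Every fixed point of $\tau$ is one.

**(iii) Matching.**

An agent's *record* consists of a serial number, uniform on $[0,1]$ and independent of her prior, together with the clubs she has attended and the strategies she has observed. A *schedule* specifies at each date finitely many *clubs*, and a lottery over clubs for each record. Each club must receive equal masses from all pools. Matching is uniform within a club, so uniform matching is the schedule with one club. Agents take no notice of clubs.

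As usual, population frequencies equal the probabilities for a representative agent. An agent sent to a club observes, from each other pool, an independent draw from that pool's strategy frequencies in the club. This defines the process recursively.

**Definition.** A schedule *reaches* $z\in M$ if:

(a) the strategy frequencies in each pool $i$ converge to $z_i$;

(b) for almost every agent in pool $i$, her assignment converges to $z_{-i}$, and the distribution of her partners' strategies given her record converges to $\bigotimes_{j\neq i}z_j$;

(c) the mass of the largest club tends to one.

All our constructions are *timetables*. A timetable matches uniformly until some date $t_0$. After that an agent's lottery depends only on the date and her *label*, which is her serial number and her first $t_0$ observations. Serial numbers allow us to select random subgroups of any desired size.

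For $t\ge t_0$, an agent's *diet* $o_t\in M_{-i}$ lists the distributions of her partners' strategies, conditional on her label. Her *position* is $w_t=E[e_t\mid\text{label}]$. Thus

$$(t+1)w_{t+1}=t\,w_t+o_t.\tag{1}$$

**Lemma 1.** There is a sequence $\theta_t\downarrow0$, depending only on $\tau$ and the initial distribution, such that under any timetable the distribution of an agent's strategy given her label is within $\theta_t$ of $\tau_i(w_t)$. Also $b_t-w_t\to0$ almost surely.

*proof.* An agent's record does not involve her own prior or errors, and is independent of them. Given her label, her observations after $t_0$ are independent. Each coordinate of $e_t$ therefore has conditional variance at most $1/t$, and $e_t-w_t\to0$ almost surely. Further, $|b_t-e_t|\le\max_jH_j/(H_j+t)$. Hence $E[\,|b_t-w_t|\mid\text{label}]\to0$ uniformly over timetables and labels. Now use the uniform continuity of $\tau$.

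Q.E.D.

Given nonempty sets $T_i\subseteq S_i$, write $T=\prod_iT_i$, $K=\prod_i\Delta(T_i)$ and $K_{-i}=\prod_{j\ne i}\Delta(T_j)$.

**Lemma 2.** Suppose each strategy in each $T_i$ is the unique best reply to some assignment. For all small $\varepsilon$, all initial distributions with full support and all $t_0\geq1$, the following holds under uniform matching. Every point of $K_{-i}$ is within $1/t_0$ of a point of $K_{-i}$ which is the value of $e_{t_0}$ for a positive mass of agents in pool $i$.

*proof.* Each $a\in T_i$ is the unique best reply on a ball of some radius $2\rho$ around an interior assignment $b$. Take $\varepsilon\le\rho$. Agents whose parameters are near a large enough multiple of $b$ have assignments within $\rho$ of $b$ until $t_0$, whatever they see. They have positive mass and play $a$. Hence every sequence of $t_0$ observations from $\prod_{j\neq i}T_j$ has positive probability.

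Q.E.D.

## 3. Convergence to Equilibrium.

**(i) Reservoirs.**

We first describe a group which sustains itself and has capacity to spare.

A *loop* for pool $i$ is a smooth periodic curve $\gamma:\mathbb R\to K_{-i}$ with two properties. The sum $\gamma+\gamma'$ stays in $K_{-i}$, and for almost every phase $\phi$ the best reply to $\gamma(\phi)$ is unique and lies in $T_i$. The loop's *table* is the following distribution on $T$. Draw $\phi$ uniformly over a period, give player $i$ the best reply to $\gamma(\phi)$, and draw the other strategies independently from $(\gamma+\gamma')(\phi)$.

An agent can be led round a loop in logarithmic time, because the derivative of $t\gamma(\phi+\log t)$ is $(\gamma+\gamma')(\phi+\log t)$. If her diet is within $\theta_t$ of this derivative, then by (1) the distance $d_t=|w_t-\gamma(\phi+\log t)|$ satisfies

$$(t+1)d_{t+1}\le t\,d_t+\theta_t+C/t.\tag{2}$$

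So $d_t\to0$, uniformly in the phase and the starting position. The same holds for any constant path in $K_{-i}$.

**Definition.** A *reservoir* on $T$ consists of a distribution $p$ on $T$ and finitely many loops, possibly none, each with a positive mass. Let $\Gamma^i$ be the sum of the tables of pool $i$'s loops, weighted by their masses, and let $\Gamma=\sum_i\Gamma^i$. For $a\in T_i$, let $n_i(a)$ be the mass of $\{s_i=a\}$ under $p-\Gamma^i$. Let $b^{i,a}\in K_{-i}$ list the marginals of $p-\Gamma^i$ conditional on $s_i=a$. We require:

(R1) $p-\Gamma$ is strictly positive on $T$;

(R2) $a$ is the unique best reply to $b^{i,a}$, for every $i$ and $a\in T_i$.

Fix $\rho>0$ such that $a$ remains the unique best reply throughout the ball of radius $2\rho$ around $b^{i,a}$ in $M_{-i}$.

A *copy of size* $R$ has mass $R$ in each pool. For each $a\in T_i$ it contains a mass $Rn_i(a)$ of *$a$-anchors*. For each loop of mass $m$ it contains a mass $Rm$ of *runners*, with uniformly distributed phases. Given $\zeta\le\rho$, the copy is *in order* at date $t$ if every $a$-anchor's position is within $\rho$ of $b^{i,a}$ and every runner's position is within $\zeta$ of $\gamma(\phi+\log t)$.

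**Lemma 3.** Fix a reservoir. For all sufficiently small $\kappa,\zeta>0$, every error law of size $\varepsilon\le\zeta$ and every initial distribution, the following holds at all large dates $t$. Suppose a copy of size $R$ is in order. Take other agents, called *guests*, with the same mass $\kappa'R\le\kappa R$ in each pool, and specify for each guest in pool $i$ a requested diet in $K_{-i}$. Then the copy and the guests can be matched so that each guest's diet is within $\theta_t$ of her request, and the copy is in order at $t+1$.

*proof.* Divide all masses by $R$. Let each runner request $(\gamma+\gamma')(\phi+\log t)$. Every runner or guest in pool $i$ draws $s_{-i}$ from the product distribution given by her request, and goes to a club named $(i,s_{-i})$. From each other pool $j$, this club is filled with randomly chosen $s_j$-anchors.

Since phases are uniform, the anchors left after serving the runners have masses given by the marginals of $p-\Gamma$. The guests change the $j$th marginal by a vector $v_j$, with $|v_j|\le N\kappa'$. The coordinates of $v_j$ sum to $\bar v=-(N-1)\kappa'$ for every $j$. With $u_k$ uniform on $T_k$, the measure

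$$p'=p-\Gamma+\sum_j v_j\otimes\bigotimes_{k\ne j}u_k-(N-1)\bar v\bigotimes_ku_k$$

has exactly the new marginals. It is positive for small $\kappa$, by (R1). For each $s\in T$ we form a club of mass $p'(s)$ from the remaining $s_j$-anchors of each pool $j$, chosen at random.

An $a$-anchor has $\tau_i(w_t)=1_a$, so by Lemma 1 she plays $a$ with probability at least $1-\theta_t$. Runners and guests meet only anchors. Their diets are therefore within $\theta_t$ of their requests. By (2) the runners remain in order once $\theta_t+C/t\le\zeta$.

Let $\chi$ be the mass of runners for whom the best reply is not unique and constant on the ball of radius $2\zeta$ around their point of the loop. It is independent of the date, and it tends to zero with $\zeta$. Each of the other runners plays the best reply to her point of the loop with probability at least $1-\theta_t$.

If there were no guests and everyone played as intended, strategies in all these matches would have distribution $p$. Those in matches containing an anchor from pool $i$ would be described by $p-\Gamma^i$. The actual distribution of strategies is therefore within

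$$C(\kappa'+\chi+\theta_t)\tag{3}$$

of $p$, and the diet of an $a$-anchor is within the same bound of $b^{i,a}$. Here $C$ depends only on the reservoir. For small $\kappa,\zeta$ and large $t$, the bound is less than $\rho$. By (1) the anchors remain in order.

Q.E.D.

**Lemma 4.** Fix a reservoir. For all small $\varepsilon$ and every initial distribution with full support, there is a timetable under which, from some date on, the whole population is a copy in order.

*proof.* Take $t_0>1/\zeta$ large enough for Lemma 3. By (R2), Lemma 2 applies. It provides finitely many groups of positive mass whose positions at $t_0$ approximate all the points $b^{i,a}$ and all points of the loops. If $R>0$ is smaller than the mass of each group, we can select from them a copy of size $R$ which is in order. Agents outside the copy are matched among themselves until they are needed.

Now take a mass $\min\{\kappa R,1-R\}$ of outsiders from each pool as guests. Assign them future roles in the proportions of the reservoir. Future $a$-anchors request $b^{i,a}$, and future runners request the diets of their loops. By (2), after finitely many dates they are all in order and can join the copy. Its size becomes $\min\{(1+\kappa)R,1\}$. Finitely many repetitions bring it to one.

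Q.E.D.

We next dismantle the reservoir, using what remains of it to hold a growing part of the population at equilibrium.

**Lemma 5.** Under the conditions of Lemma 4, let $z$ be a fixed point of $\tau$ such that each $z_i$ has support $T_i$. Suppose $\tau$ maps a neighbourhood of $z$ in $M$ into $K$. Then some timetable reaches $z$.

*proof.* Begin with the timetable of Lemma 4. Put

$$R_k=(1+\kappa/2)^{-k},\qquad \lambda_k=\kappa R_k/2=R_{k-1}-R_k.$$

Let $\underline z$ be the smallest positive coordinate of $z$. Choose $\delta_k\downarrow0$ so that $|w-z_{-i}|\le\delta_k$ implies

$$\tau_i(w)\in\Delta(T_i),\qquad|\tau_i(w)-z_i|\le\lambda_k\underline z.$$

We proceed in rounds $k=1,2,\dots$. At the start of round $k$ the copy has size $R_{k-1}$, and the other agents form the *core*. Every core member in pool $i$ has position within $\delta_k$ of $z_{-i}$, and $\theta_t\le\delta_k$. For $k=1$ the core is empty, so we need only wait.

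Release a random mass $\lambda_k$ from the copy in each pool, leaving a copy of size $R_k$. The released agents become guests and request $z_{-i}$.

At each date of the round, let $y_j$ be the average of $\tau_j(w_t)$ over the core members of pool $j$. With probability $1-\lambda_k$ a core member goes to a single club for the core. Otherwise she is a guest, and requests from pool $j$ the diet

$$c_j=z_j+\frac{1-\lambda_k}{\lambda_k}(z_j-y_j).$$

This lies in $\Delta(T_j)$ by the choice of $\delta_k$. The guests have mass at most $2\lambda_k=\kappa R_k$, so Lemma 3 applies.

Since $(1-\lambda_k)y_j+\lambda_kc_j=z_j$, Lemmas 1 and 3 show that every core member's diet is within $\theta_t$ of $z_{-i}$. By (1), core members stay within $\delta_k$ of $z_{-i}$, and their positions converge uniformly to it. The positions of the released agents also converge uniformly to $z_{-i}$. End the round when all these agents are within $\delta_{k+1}$ and $\theta_t\le\delta_{k+1}$. The released agents then join the core.

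As $R_k\to0$, almost every agent eventually joins the core. Her position then converges to $z_{-i}$, and so does her assignment by Lemma 1. The core's club has mass $(1-\lambda_k)(1-R_{k-1})\to1$. Its strategy frequencies tend to $z$, and each core member attends it with probability tending to one. This gives (a), (b) and (c).

Q.E.D.

**(ii) Construction of a Reservoir.**

Let $x^*$ be a Nash equilibrium with supports $T_i$, and let $J$ be the set of players who mix. Let $V_i$ be the space of vectors in $\mathbb R^{T_i}$ with sum zero, and put $V_{-i}=\prod_{j\ne i}V_j$. Define $A_i:V_{-i}\to\mathbb R^{T_i}$ and bilinear forms $B_{ij}$ on $V_i\times V_j$ by

$$(A_iv)(a)=\sum_{j\ne i}U_i(a,v_j,x^*_{-ij}),\qquad B_{ij}(v_i,v_j)=U_i(v_i,v_j,x^*_{-ij}).$$

The equilibrium is *regular* if two conditions hold. Every strategy outside $T_i$ is strictly inferior at $x^*$. The map $v\mapsto(A_iv_{-i})_i$, from $\prod_iV_i$ to the product of the spaces $\mathbb R^{T_i}$ modulo constants, is invertible. In particular, each $A_i$ is then onto modulo constants. In almost every game all equilibria are regular (Harsanyi (1973)).

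The equilibrium is *locally zero sum* if there are weights $\mu_i\ge0$, $i\in J$, not all zero, such that

$$\mu_iB_{ij}(v_i,v_j)+\mu_jB_{ji}(v_j,v_i)\equiv0\qquad\text{for all distinct }i,j\in J.\tag{4}$$

It is of *matching pennies type* if it is regular and locally zero sum, and exactly two players mix, each over two strategies.

**Lemma 6.** Let $x^*$ be regular and $\delta>0$. For all small $\varepsilon$, the map $\tau$ has a fixed point $z$ with supports $T_i$ and $|z-x^*|<\delta$. It maps a neighbourhood of $z$ into $K$.

*proof.* Near $x^*$ all best replies lie in $T$, so for small $\varepsilon$ the map $\tau$ sends a fixed neighbourhood of $x^*$ into $K$. This settles the case of a pure equilibrium.

Otherwise, for $x\in K$ let $D_i(x)\in V_i$ be the vector $(U_i(a,x_{-i}))_{a\in T_i}$ minus its mean. By regularity, $D$ maps a small neighbourhood of $x^*$ in $K$ homeomorphically onto a closed Euclidean ball around zero. For $u=D(x)$ we have

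$$\langle u,\tau(x)-x\rangle\ge\sum_i\Big[\max_{a\in T_i}U_i(a,x_{-i})-U_i(x)\Big]-C\varepsilon.$$

On the boundary of the ball the sum has a positive minimum, since $u\ne0$ and $x$ has supports $T_i$. For small $\varepsilon$ the vector field $u\mapsto\tau(x)-x$ therefore points outward. By Brouwer's theorem it has a zero.

Q.E.D.

Fix $i\in J$, and let $\mathcal W_i$ be the space of families $(v^a)_{a\in T_i}$ in $V_{-i}$ with $\sum_av^a=0$. Put

$$G_i(v)=\sum_a(A_iv^a)(a).$$

An *exchange* between $a$ and $a'$ is a family with $v^a=\sigma$, $v^{a'}=-\sigma$ and all other entries zero, where $(A_i\sigma)(a)=(A_i\sigma)(a')$.

**Lemma 7.** Let $x^*$ be regular. If $v\in\mathcal W_i$ and $G_i(v)>0$, then $v$ is a sum of exchanges and a family $\beta$ such that $a$ is the unique maximizer of $A_i\beta^a$ for every $a$.

*proof.* Write $L_a$ for the functional $\sigma\mapsto(A_i\sigma)(a)$. A linear functional $\sum_a\ell_a(v^a)$ vanishes on all exchanges exactly when

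$$\ell_a-\ell_{a'}=c_{aa'}(L_a-L_{a'})$$

for some symmetric array of numbers $c_{aa'}$. For three distinct strategies, $L_a-L_{a'}$ and $L_{a'}-L_{a''}$ are independent, because $A_i$ is onto modulo constants. Adding the equations round the triangle shows that its three coefficients agree. Hence all the coefficients agree, and the functional is a multiple of $G_i$ on $\mathcal W_i$. It follows that the exchanges span the kernel of $G_i$.

Choose $\beta_0^a$ with $A_i\beta_0^a=1_a$ modulo constants. Subtracting their average preserves this property and puts $\beta_0$ in $\mathcal W_i$. Then $G_i(\beta_0)=|T_i|-1>0$. Let $\beta$ be the positive multiple of $\beta_0$ with $G_i(\beta)=G_i(v)$.

Q.E.D.

**Lemma 8.** If $x^*$ is regular and not locally zero sum, there is a reservoir on $T$.

*proof.* Consider signed measures $\Delta$ on $T$ whose one player marginals all vanish. Let $\Delta^{i,a}\in V_{-i}$ have $j$th component $s\mapsto\Delta(s_i=a,s_j=s)$. The family $\Delta^i=(\Delta^{i,a})_a$ lies in $\mathcal W_i$, and

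$$G_i(\Delta^i)=\sum_{j\ne i}\langle B_{ij},\Delta_{ij}\rangle,$$

where $\Delta_{ij}\in V_i\otimes V_j$ is the marginal on the pair $(i,j)$.

These pair marginals can be chosen independently. Indeed, the product of an element of $V_i\otimes V_j$ with the $x_k^*$, $k\ne i,j$, has all its other pair marginals zero. So $\sum_i\mu_iG_i(\Delta^i)$ vanishes identically only if (4) holds. By Gordan's theorem of the alternative, there is a $\Delta$ with $G_i(\Delta^i)>0$ for every $i\in J$. If $J$ is empty, take $\Delta=0$. For a small $r>0$, to be chosen last, put

$$p=\bigotimes_ix_i^*+r\Delta.$$

For $i\in J$, Lemma 7 gives

$$\Delta^{i,a}=\beta^a+\sum_{a'\ne a}\sigma^{aa'},\qquad\sigma^{a'a}=-\sigma^{aa'},$$

where $A_i\sigma^{aa'}$ takes the same value at $a$ and $a'$. We use one loop for each unordered pair $\{a,a'\}\subseteq T_i$ to supply the corresponding exchange.

Choose $q\in V_{-i}$ so that the maximizers of $A_iq$ are exactly $a$ and $a'$. Choose $\nu$ with $(A_i\nu)(a)>(A_i\nu)(a')$. Put

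$$v(\phi)=q+h\big(\nu\cos\omega\phi+\sigma^{aa'}\sin\omega\phi\big),$$

with $h>0$ so small that the maximizers of $A_iv(\phi)$ always lie in $\{a,a'\}$. The maximizer is $a$ when $\cos\omega\phi>0$ and $a'$ when $\cos\omega\phi<0$. Give each loop mass $m$, and set $\omega=\pi/(mh)$. Averaging over a period gives

$$m\,E\big[v'(\phi)\,1_{\{\cos\omega\phi>0\}}\big]=\frac{m\omega h}{\pi}\sigma^{aa'}=\sigma^{aa'}.\tag{5}$$

The other half of the period contributes $\sigma^{a'a}$. Note that $v$ is bounded independently of $m$.

The loop is $\gamma=x^*_{-i}+rv$. For fixed $m$ and small $r$, both $\gamma$ and $\gamma+\gamma'$ lie in $K_{-i}$, and the best replies to $\gamma$ lie in $\{a,a'\}$. The payoff difference between these two strategies is a nonzero analytic function of $\phi$, so ties have measure zero. As $r\to0$, the best reply tends almost everywhere to the maximizer of $A_iv(\phi)$.

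Choose $m$ so that the total mass of the loops is less than half the smallest coordinate of $\bigotimes_ix_i^*$ on $T$. Then (R1) holds for small $r$, and each $n_i(a)$ is bounded away from zero. Subtracting the tables from $p$ and using (5), we obtain

$$n_i(a)\,(b^{i,a}-x^*_{-i})=r\Big(\Delta^{i,a}-\sum_{a'\neq a}\sigma^{aa'}+O(m)+o(1)\Big)=r\big(\beta^a+O(m)+o(1)\big).$$

Here $O(m)$ is uniform in $r$, and $o(1)$ tends to zero with $r$ when $m$ is fixed.

Make $m$ small enough that $a$ remains the unique maximizer of $A_i(\beta^a+O(m))$. For small $r$, the first order payoff differences within $T_i$ dominate the terms of order $r^2$, while strategies outside $T_i$ remain inferior. This proves (R2) for $i\in J$. For $i\notin J$ we have $b^{i,a}=x^*_{-i}$, and (R2) follows from regularity.

Q.E.D.

**(iii) The Remaining Equilibria.**

The next proof uses the familiar Lyapunov function for perturbed zero sum games; see Hofbauer and Hopkins (2005).

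**Lemma 9.** Let $x^*$ be of matching pennies type. For all small $\varepsilon$, additive errors, and any initial distribution with full support, some timetable reaches the fixed point $z$ of Lemma 6.

*proof.* Let players 1 and 2 be those who mix. Write a point of $K$ as $(u,v)$, the weights on their first strategies, and write $z=(\hat u,\hat v)$. The forms $B_{12}$ and $B_{21}$ are nonzero and have opposite signs. We may label the strategies so that the advantage of player 1's first strategy increases with $v$, and that of player 2's decreases with $u$.

Take a small closed square $W\subset K$ centred at $x^*$. On a neighbourhood of $W$ in $M$, this monotonicity is strict and all best replies lie in $T$. Since errors are additive, for small $\varepsilon$ the restriction of $\tau$ to $W$ is $(f(v),g(u))$, with $f$ nondecreasing and $g$ nonincreasing. Also $z$ is interior to $W$, and $f$ and $g$ take the values 0 and 1 near the ends of their intervals. Put

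$$P(u,v)=\int_{\hat v}^v(f-\hat u)+\int_{\hat u}^u(\hat v-g).$$

This function is continuously differentiable, nonnegative, and positive on the boundary of $W$. At its zeros, $(f(v),g(u))=z$. Moreover,

$$\nabla P\cdot\big(f(v)-u,\;g(u)-v\big)=-(f(v)-\hat u)(v-\hat v)-(\hat v-g(u))(u-\hat u)\le-P.\tag{6}$$

Fix $0<c<\min_{\partial W}P$. We shall take $\kappa$ small and then $t_0$ large.

By regularity, each strategy in $T_i$ is the unique best reply to some assignment near $x^*_{-i}$. Lemma 2 therefore provides equal positive masses from the pools whose positions at $t_0$ are the components of one point $\bar w_{t_0}\in K$ within $1/t_0$ of $z$. These agents form one club, and everybody else forms another. At widely spaced dates, admit outsiders to the first club, increasing its mass by a factor of at most $1+\kappa/2$ each time. After finitely many admissions it contains everybody.

Let $y_t\in M$ be the strategy frequencies in this club, and define $\bar w_t$ by $(t+1)\bar w_{t+1}=t\bar w_t+y_t$. By (1), a member admitted at date $s$ has position within $s/t$ of $\bar w_{t,-i}$. The latest entrants make up at most $\kappa/2$ of the club. By Lemma 1 we can therefore space the admissions so that

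$$|y_t-\tau(\bar w_t)|\le\kappa\ \text{ for all }t\ge t_0,\qquad y_t-\tau(\bar w_t)\to0.\tag{7}$$

Let $u_t,v_t$ be the weights in $\bar w_t$ on the two first strategies. Let $\eta_t$ be its largest weight on a strategy outside the supports. We show inductively that $(u_t,v_t)\in W$, $P_t=P(u_t,v_t)\le c$ and $\eta_t\le\kappa$.

These conditions hold at $t_0$. If they hold at $t$, then $\tau(\bar w_t)\in K$, so (7) gives $\eta_{t+1}\le\kappa$. The set $\{P\le c\}$ is a compact subset of the interior of $W$, and the step has length at most $1/t_0$, so the next point lies in $W$. By (6) and the uniform continuity of $\tau$ and $\nabla P$,

$$(t+1)P_{t+1}\le tP_t+r_t,$$

where $r_t$ is bounded by a quantity that tends to zero with $|y_t-\tau(\bar w_t)|+\eta_t+1/t$. For small $\kappa$ and large $t_0$ we have $r_t\le c$, which completes the induction.

The second part of (7) now gives $\eta_t\to0$. Hence $r_t\to0$ and $P_t\to0$. By compactness $(f(v_t),g(u_t))\to z$, and so $y_t\to z$. Every agent is eventually in this club, and (1) and Lemma 1 give the result.

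Q.E.D.

**Lemma 10.** In almost every game, every locally zero sum equilibrium is of matching pennies type.

*proof.* We may assume that all equilibria are regular, which excludes $|J|=1$. Fix the supports and the set of $k$ players with $\mu_i>0$. Write $d_i=|T_i|-1$.

For fixed $x^*$, decompose each $\mathbb R^{T_i}$ as $\mathbb Rx_i^*\oplus V_i$. The indifference conditions and the forms $B_{ij}$ then involve distinct coordinates of the payoff arrays. For fixed $x^*$ and $\mu$, indifference and (4) therefore impose

$$\sum_id_i+\sum_{\{i,j\}}d_id_j$$

independent linear conditions on payoffs. The second sum runs over the pairs in $J$ with at least one positive weight.

The parameters $x^*$ and $\mu$, the latter taken up to scale, have dimension $\sum_id_i+k-1$. The games concerned thus form a semi-algebraic set of less than full dimension whenever the second sum is at least $k$. For $|J|\ge2$ this holds unless $k=|J|=2$ and $d_i=d_j=1$.

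Q.E.D.

**Theorem 11.** For almost every finite $N$ player game the following holds. Let $x^*$ be any Nash equilibrium and let $\delta>0$. There is an $\varepsilon_0>0$ such that, for every error law of size $\varepsilon\le\varepsilon_0$ and every initial distribution with full support, some timetable reaches an ε-perfect belief equilibrium within $\delta$ of $x^*$. If $x^*$ is of matching pennies type, the errors are assumed additive.

The same conclusion holds in any game at a regular equilibrium that is not locally zero sum.

*proof.* If $x^*$ is regular and not locally zero sum, Lemma 8 provides a reservoir, Lemma 6 provides the fixed point, and Lemma 5 provides the timetable. If $x^*$ is of matching pennies type, use Lemma 9. By Lemma 10 and generic regularity, these cases cover all equilibria of almost every game.

Q.E.D.

The last statement of the theorem covers the standard examples of instability. In the cyclic form of Shapley's game, one payoff matrix is the identity and the other is a cyclic permutation, and their interaction forms are not proportional. In Jordan's three player game each player cares only about the next, so (4) forces all the weights to vanish. At the mixed equilibrium of a two by two coordination game, $B_{12}$ and $B_{21}$ have the same sign. All three equilibria are regular.

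## 4. Characterization of the Limits.

We now take $N=2$, with payoff matrices $A$ and $B$, and allow the matching to remain non-uniform.

**Definition.** A distribution $p$ on $S_1\times S_2$ is a *limit outcome* if there is a schedule with two properties. The joint distribution of strategies in matched pairs converges to $p$. For almost every agent, the distribution of her partner's strategy given her record converges.

Recall that $p$ is a *correlated equilibrium* if

$$\sum_sp(a,s)\,[A(a,s)-A(a',s)]\ge0\qquad\text{for all }a,a',$$

and likewise for player 2. It is *strict* if the inequality is strict whenever $a$ is used and $a'\ne a$, again for both players.

**Lemma 12.** Every limit outcome satisfies these inequalities to within $C\varepsilon$, where $C$ depends only on the game.

*proof.* Let $o$ be the random limit of the distributions faced by an agent in pool 1. By the strong law for bounded martingale differences, her frequencies converge to $o$, and so does her assignment. Given her record, her own strategy is independent of her partner's. Hence $p=E[\tau_1(o)\otimes o]$. Each strategy used by $\tau_1(o)$ loses at most $C\varepsilon$ against $o$, which gives the inequalities for player 1. The argument for player 2 is the same.

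Q.E.D.

The converse needs a fact about generic games. Its proof uses the dual reduction of Myerson (1997); see Viossat (2010) for related generic results.

**Lemma 13.** In almost every two player game, either the correlated equilibrium is unique, or the strict correlated equilibria whose support is a product set are dense among the correlated equilibria.

*proof.* We use two generic properties. First, a semi-algebraic correspondence with compact values is continuous outside a set of lower dimension (Blume and Zame (1994)). We may therefore assume that the correlated equilibrium correspondence is lower hemicontinuous at $(A,B)$.

Second, take any $k$ columns and any forest with $k$ edges whose vertices are rows. We may assume that the $k\times k$ matrix of differences of $A$ across these edges is nonsingular, since its determinant is a nonzero polynomial. We assume the same for $B$, with rows and columns interchanged.

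Tucker's (1956) theorem says that, for any matrix $L$, there are vectors $p,\alpha\ge0$ with

$$Lp\ge0,\qquad L^{\mathsf T}\alpha\le0,\qquad p-L^{\mathsf T}\alpha>0,\qquad\alpha+Lp>0.$$

Apply it to the incentive constraints. Regard the multipliers $\alpha$ as the transition rates of Markov generators $Q_1$ on $S_1$ and $Q_2$ on $S_2$. Then

$$D=Q_1A+BQ_2^{\mathsf T}\ge0.$$

Any correlated equilibrium $p'$ has $\langle p',D\rangle\le0$. Thus $p'$ vanishes where $D>0$, and every constraint with a positive multiplier binds at $p'$.

Since correlated equilibria exist, $D$ has a zero, so $p\neq0$ and we may normalize it. It is a correlated equilibrium which is positive exactly where $D=0$. At $p$, all constraints with zero multiplier are strict. Let $T_i$ be the set of strategies it uses. No correlated equilibrium uses any other strategy.

*Every strategy in $T_i$ is recurrent.* Let $h(a)$ be the expected time for $Q_1$ to reach its recurrent states from $a$. Replacing $A(a,s)$ by $A(a,s)-\delta h(a)$ adds $\delta$ to $D$ on transient rows. For $\delta>0$, no correlated equilibrium of the new game uses such a row. By lower hemicontinuity, neither does $p$. The same argument applies to columns.

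Let $X$ and $Y$ be recurrent classes of $Q_1$ and $Q_2$, with stationary distributions $x$ and $y$. Since $x^{\mathsf T}Dy=0$, we have $D=0$ on $X\times Y$. So $T_i$ is exactly the set of recurrent states, and $p$ has support $T_1\times T_2$. Further, $Q_1Ay=Dy=0$ on $X$, so $Ay$ is constant on $X$. Similarly $x^{\mathsf T}B$ is constant on $Y$.

If all recurrent classes are singletons, then $p$ is strict. Mixing $p$ with an arbitrary correlated equilibrium gives the second alternative.

Otherwise, the nonsingularity assumption gives

$$\sum_X(|X|-1)\le|Y|-1\ \text{ for every }Y,\qquad\sum_Y(|Y|-1)\le|X|-1\ \text{ for every }X.$$

These inequalities force all classes to have the same size $k\ge2$, and then force each player to have only one class. So $T_1=X$ and $T_2=Y$.

Form $Q_1'$ by adding the rate $\delta x(a')$ from each $a\in X$ to each other $a'\in X$. Form $Q_2'$ in the same way from $y$. The stationary distributions are unchanged. On $X\times Y$ the matrix $Q_1'A+BQ_2'^{\mathsf T}$ is $O(\delta)$, and it is annihilated on the left by $x^{\mathsf T}$.

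On $X$, the generator $Q_1'$ maps onto the vectors annihilated by $x^{\mathsf T}$, with a right inverse that stays bounded as $\delta\to0$. We can therefore change $A$ by $O(\delta)$ to a matrix $A'$ for which $Q_1'A'+BQ_2'^{\mathsf T}$ vanishes on $X\times Y$. For small $\delta$ it remains positive elsewhere.

Every correlated equilibrium of $(A',B)$ is then supported on $X\times Y$, and all constraints within $X$ and within $Y$ bind. Each conditional distribution thus makes the player concerned indifferent among her $k$ strategies. By nonsingularity, which persists for small $\delta$, only one distribution does this for each player. So $(A',B)$ has a unique correlated equilibrium. By lower hemicontinuity, so does $(A,B)$.

Q.E.D.

**Theorem 14.** For almost every two player game and every $\delta>0$, there is an $\varepsilon_0>0$ with the following property. For every error law of size $\varepsilon\le\varepsilon_0$ and every initial distribution with full support:

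(a) every limit outcome is within $\delta$ of a correlated equilibrium;

(b) every correlated equilibrium is within $\delta$ of a limit outcome.

If the correlated equilibrium is unique and of matching pennies type, the errors in (b) are assumed additive.

*proof.* Part (a) follows from Lemma 12 and compactness.

If the correlated equilibrium is unique, it is the product distribution of a Nash equilibrium, and (b) follows from Theorem 11. Otherwise, by Lemma 13 and compactness, there are finitely many strict correlated equilibria with product supports such that every correlated equilibrium is within $\delta$ of one of them.

Each of these is a reservoir without loops. For small $\varepsilon$, Lemma 4 makes the whole population a copy of it. Continue the matching of Lemma 3 without guests. Then $\kappa'=\chi=0$ in (3). The joint distribution of strategies converges to the chosen equilibrium, and each agent's diet converges to her conditional distribution in it.

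Q.E.D.

The definition of a limit outcome asks each agent's experience to converge, and without this the matchmaker can do more. Take a regular mixed equilibrium $x^*$ of a two player game which is not locally zero sum. The distribution $p$ of Lemma 8 gives player $i$ the payoff $U_i(x^*)+rG_i(\Delta^i)$, which exceeds $U_i(x^*)$. For small errors and an initial distribution with full support, Lemma 4 and (3) keep play as near $p$ as we wish from some date on. Both pools are then better off on average, even if $x^*$ is the only correlated equilibrium. The beliefs of the runners, however, never settle.

## 5. Conclusion.

The failure of stationary Bayesian learning to find equilibrium depends on the assumption of uniform matching. In almost every game, with small errors and diverse priors, the same agents can be brought near any Nash equilibrium by arranging their meetings. In the limit their forecasts are correct and the share of arranged meetings vanishes. In almost every two player game, the outcomes at which their experience can settle approach exactly the correlated equilibria as the errors shrink.

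We have not treated finite pools or all degenerate games, and we give no bound on the time required, which in our construction may be very long. We also leave open whether a matchmaker who is ignorant of the payoffs can always bring about convergence.
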